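# SG-PALM Revisited: a Short Sign-Pattern Proof of Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Wang and Hero that SG-PALM, an estimation procedure for Sylvester tensor graphical models, reduces its optimality gap by a fixed factor at every iteration. The difficulty is a Łojasiewicz inequality for an objective that is not strongly convex. Unlike the standard derivations of such inequalities, ours uses neither Hoffman's error bound nor a calculus of exponents, and it never refers to the set of minimizers. It compares two points with the same sign pattern and completes a square. The result holds for every sample size and for uncapped Barzilai–Borwein steps, and assumes only that the objective is bounded below.

## 1. Introduction

Sylvester graphical models (Wang et al., 2020) describe the conditional dependencies of a random tensor through one sparse matrix per mode. These matrices are estimated by minimizing an $\ell_1$-penalized negative log-pseudolikelihood. Wang and Hero (2021) introduced SG-PALM for this purpose, as a version of proximal alternating linearized minimization (PALM; Bolte et al., 2014). Their main theorem (Theorem 4.2; see also Wang, 2023) states that the objective values converge linearly to the global minimum. Textbook results do not give this. The objective has a logarithmic singularity, and with two or more modes its Hessian is singular and its level sets are unbounded.

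The central task is to show that the squared norm of every subgradient dominates the optimality gap. This is the Kurdyka–Łojasiewicz (KL) inequality with exponent $\frac12$, under which Zhang (2020) proved linear convergence of PALM. Wang and Hero treat the terms of the objective separately, using a result of Karimi et al. (2016) and a transfer principle for spectral functions. They then combine the terms by the calculus of Li and Pong (2018). However, the sum rule in that calculus (Theorem 3.3) concerns functions of disjoint variables, and these terms share variables. The rule fails for general sums: the squared distances to two externally tangent discs each have exponent $\frac12$, but their sum vanishes to fourth order along the common tangent.

For a strongly convex loss composed with a linear map, plus a polyhedral penalty, the inequality is known by other means. Bolte et al. (2017, Section 3.2.1) lift the lasso to a polytope, apply a quadratic growth lemma of Beck and Shtern (2017) that rests on the error bound of Hoffman (1952), and convert growth into the KL inequality. Drusvyatskiy and Lewis (2018, Corollary 4.3) use Fenchel duality and linear regularity of polyhedra, for a finite-valued loss and a compact solution set. Li and Pong (2018, Section 5) obtain a local inequality from the error bound of Luo and Tseng (1992). The recent analysis of Chaudhry et al. (2026) also works with Hoffman constants. The simplest complete proof of the theorem that we can assemble from this literature adapts one of these chains to the Sylvester objective and then follows Zhang. Each chain estimates the distance to the solution set by a theorem about polyhedra.

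In this paper we show that this distance need not be estimated. Our contributions are:

1. A one-paragraph proof of the KL inequality on an entire level set (Lemma A.2). Its only geometric input is that a linear map on a finite-dimensional space is bounded below on the orthogonal complement of its kernel.
2. A complete proof of the convergence theorem, including the line search, that uses no result beyond calculus, linear algebra and elementary convexity.

## 2. Background and Notation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The parameter is a tuple $\Psi=(\Psi_1,\dots,\Psi_K)$ of symmetric matrices $\Psi_k\in\mathbb R^{d_k\times d_k}$. Its Kronecker sum $\bigoplus_k\Psi_k$ has order $d=\prod_kd_k$. We identify $\Psi$ with the vector $x\in\mathbb R^n$ that lists the diagonal entries of the $\Psi_k$ and $\sqrt2$ times their entries above the diagonal. This turns the Frobenius inner product into the Euclidean one. The entries of $x$ are $x_i$, and its $k$th block, which represents $\Psi_k$, is $x_{[k]}$. The *sign pattern* of $x$ is the vector $(\operatorname{sign}x_i)_i\in\{-1,0,1\}^n$.

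### 2.2 The Sylvester Pseudolikelihood

Let $X^1,\dots,X^N\in\mathbb R^d$ be the vectorized observations, let $S=\frac1N\sum_\ell X^\ell(X^\ell)^T$, and let $\lambda_k\ge0$. Denote the diagonal entries of $\bigoplus_k\Psi_k$ by $W_1,\dots,W_d$. The objective is $\mathcal L=H+G$, where

$$
H=-N\sum_{j=1}^d\log W_j+\frac N2\operatorname{tr}\Big(S\big(\textstyle\bigoplus_k\Psi_k\big)^2\Big),\qquad
G=\displaystyle\sum_{k=1}^KG_k,\quad G_k=\lambda_k\sum_{a\ne b}|(\Psi_k)_{ab}|.
$$

As in the convex formulation of Wang and Hero (2021, Appendix A), the domain is the open convex set where all $W_j>0$. Outside it, $H=+\infty$.

The trace term equals $\frac12\sum_\ell\|(\bigoplus_k\Psi_k)X^\ell\|^2$. Let $A$ be the linear map that sends $x$ to the list of the $W_j$, followed by the entries of the vectors $(\bigoplus_k\Psi_k)X^\ell$. Then

$$
H(x)=\sum_j\phi_j\big((Ax)_j\big),\qquad G(x)=\sum_iw_i|x_i|, \tag{1}
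$$

with $\phi_j(u)=-N\log u$ for $j\le d$, $\phi_j(u)=u^2/2$ for $j>d$, and weights $w_i\ge0$. The proof uses nothing about the model beyond (1). For $x$ in the domain, the linearization error of $H$ is

$$
D(y,x)=H(y)-H(x)-\langle\nabla H(x),y-x\rangle\ \ge0.
$$

## 3. The SG-PALM Algorithm

A *trial update* of block $k$ at $x$, with step size $\eta>0$, is the point $y$ that agrees with $x$ outside block $k$ and has

$$
y_{[k]}=\operatorname*{argmin}_u\Big\{G_k(u)+\frac1{2\eta}\big\|u-x_{[k]}+\eta\nabla_kH(x)\big\|^2\Big\}. \tag{2}
$$

This is a gradient step followed by soft-thresholding of the off-diagonal entries. The trial *passes* if

$$
D(y,x)\le\frac1{2\eta}\|y-x\|^2. \tag{3}
$$

In particular, a trial outside the domain fails.

> **Algorithm 1: SG-PALM** (Wang and Hero, 2021)
>
> **Input:** $x^{(0)}$ in the domain, $c\in(0,1)$, $\eta_0>0$.
>
> For $t=0,1,\dots$, set $x=x^{(t)}$ and do the following.
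>
> 1. For $k=1,\dots,K$, take a starting value $\bar\eta$ (Section 3.1). Try $\eta=c\bar\eta,c^2\bar\eta,\dots$ in (2), and replace $x$ by the first trial that passes.
> 2. Set $x^{(t+1)}=x$.

### 3.1 Choice of Step Size

The first iteration uses $\bar\eta=\eta_0$. Each later iteration uses the smallest of the Barzilai–Borwein (1988) quotients

$$
\frac{\|y-x\|^2}{\langle y-x,\nabla H(y)-\nabla H(x)\rangle} \tag{4}
$$

over the accepted updates $x\to y$ of the preceding iteration. The original description leaves open what to do when a denominator vanishes. We discard such quotients and return to $\eta_0$ if none remains. The analysis covers any rule in which $\bar\eta$ is either $\eta_0$ or a quotient (4) from an earlier update. No upper bound on the step sizes is imposed.

## 4. Convergence Analysis

We now state the theorem and compare it with the original. The proof is in Appendix A. Put

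$$
\mathcal L^*=\inf\mathcal L,\qquad r_t=\mathcal L(x^{(t)})-\mathcal L^*,\qquad \mathcal C=\{x:\mathcal L(x)\le\mathcal L(x^{(0)})\}.
$$

The original statement refers to $\min\mathcal L$, so it presupposes that $\mathcal L^*$ is finite. We assume nothing more.

Under this assumption $\nabla^2H$ is bounded on $\mathcal C$ (Lemma A.1). Let $L_1,\dots,L_K>0$ be any block Lipschitz constants on $\mathcal C$, in the sense that $\|\nabla^2_{kk}H\|\le L_k$ there. Write $L_{\min}$ and $L_{\max}$ for the smallest and the largest, and $L=\sum_kL_k$. We choose them so that $L_{\max}\ge1/\eta_0$. (Wang and Hero take $L_k\ge1/\eta_0$ for every $k$.)

**Theorem 4.1.** *Suppose that $\mathcal L^*>-\infty$. Then every line search in Algorithm 1 terminates. There is a constant $\gamma>0$, depending only on $\mathcal L$ and $x^{(0)}$, such that for all $t\ge0$*

$$
r_{t+1}\le\Big(\frac{\gamma^2}{6KL+6L_{\max}/c}+1\Big)^{-1}r_t. \tag{5}
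$$

*Consequently the bound of Wang and Hero (2021, Theorem 4.2),*

$$
r_{t+1}\le\Big(\frac{\alpha^2L_{\min}}{4Kc^2(\sum_jL_j)^2+4c^2L_{\max}}+1\Big)^{-1}r_t, \tag{6}
$$

*holds for all $t\ge0$, with $\alpha=c^2\gamma$ if $K\ge2$ and $\alpha=c^2\gamma/\sqrt3$ if $K=1$.*

Here $\gamma$ is the constant in the KL inequality on $\mathcal C$. As in the original theorem, it is shown to exist and is not computed.

Some dependence of $\alpha$ on $c$ is necessary. With $\alpha$ and the $L_k$ fixed, the factor in (6) would tend to zero as $c\to0$, while the first iteration would hardly move. The original proof uses $1/\eta\le cL_k$, which corresponds to a backtracking constant greater than one. Setting $\alpha=c^2\gamma$ is the same as setting $\alpha=\gamma$ and replacing $c$ by $1/c$ in (6). Thus, for $K\ge2$, the original rate also holds with its constants given their intended meaning.

The idea behind the KL inequality is as follows. Among points with a given sign pattern the penalty is linear. If the subgradients at these points stay away from zero, the inequality is immediate, because the gap is bounded on $\mathcal C$. If they do not, the penalty has zero slope along every direction within the support that $A$ annihilates. Those directions can then be ignored, and $H$ is strongly convex in the others.

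Splitting a problem into finitely many pieces, and discarding those on which a residual stays away from zero, goes back to Robinson (1981) and Luo and Tseng (1992). They apply Hoffman-type bounds on the remaining pieces. Using the least positive singular value is standard for smooth objectives $h(Ax)$; see Karimi et al. (2016). What we have not found in earlier work is that the smooth argument suffices on each remaining piece, provided that a point is compared with a nearly stationary point of the same piece instead of a nearest minimizer.

## 5. Conclusion

We proved the linear convergence theorem for SG-PALM directly from the representation (1). A comparison of points with equal sign patterns replaces the error-bound theory on which earlier arguments depend. Since minimizers play no part in the proof, their existence, uniqueness and boundedness need no separate treatment.

## References

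- Barzilai, J. and Borwein, J. M. Two-point step size gradient methods. *IMA J. Numer. Anal.*, 8:141–148, 1988.
- Beck, A. and Shtern, S. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Math. Program.*, 164:1–27, 2017.
- Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2:183–202, 2009.
- Bolte, J., Sabach, S., and Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.
- Bolte, J., Nguyen, T. P., Peypouquet, J., and Suter, B. W. From error bounds to the complexity of first-order descent methods for convex functions. *Math. Program.*, 165:471–507, 2017. arXiv:1510.08234.
- Chaudhry, F., Monod, A., and Yano, K. Trajectory-restricted optimization conditions and geometry-aware linear convergence. arXiv:2604.17067, 2026.
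- Drusvyatskiy, D. and Lewis, A. S. Error bounds, quadratic growth, and linear convergence of proximal methods. *Math. Oper. Res.*, 43:919–948, 2018. arXiv:1602.06661.
- Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.
- Karimi, H., Nutini, J., and Schmidt, M. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016. arXiv:1608.04636.
- Li, G. and Pong, T. K. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.*, 18:1199–1232, 2018. arXiv:1602.02915.
- Luo, Z.-Q. and Tseng, P. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM J. Control Optim.*, 30:408–425, 1992.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
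- Nesterov, Y. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 22:341–362, 2012.
- Oh, S.-Y., Dalal, O., Khare, K., and Rajaratnam, B. Optimization methods for sparse pseudo-likelihood graphical model selection. In *NIPS*, 2014.
- Robinson, S. M. Some continuity properties of polyhedral multifunctions. *Math. Programming Stud.*, 14:206–214, 1981.
- Wang, Y. Interpretable and scalable graphical models for complex spatio-temporal processes. arXiv:2301.06021, 2023.
- Wang, Y. and Hero, A. SG-PALM: a fast physically interpretable tensor graphical model. In *ICML*, 2021. arXiv:2105.12271.
- Wang, Y., Jang, B., and Hero, A. The Sylvester graphical lasso (SyGlasso). In *AISTATS*, 2020.
- Zhang, H. New analysis of linear convergence of gradient-type methods via unifying error bound conditions. *Math. Program.*, 180:371–416, 2020. arXiv:1606.00269.

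# Appendix

- Section A contains the whole proof of Theorem 4.1.
- Section B, which the proof does not use, gives a sufficient condition for $\mathcal L^*>-\infty$.

## A. Proof of Theorem 4.1

The argument has three parts:

1. We bound the curvature of $H$ on $\mathcal C$.
2. We prove the KL inequality on $\mathcal C$, one sign pattern at a time.
3. We bound a subgradient at each new iterate by the decrease just achieved.

Throughout, $\mathcal L$ is convex and is continuous as a map into $(-\infty,+\infty]$. Hence $\mathcal C$ is convex and closed.

**Definition A.1 (Subgradients).** The set $\partial G(x)$ consists of the vectors $\xi$ with $|\xi_i|\le w_i$ for all $i$ and $\xi_i=w_i\operatorname{sign}x_i$ whenever $x_i\ne0$. It is the product of the corresponding sets $\partial G_k(x_{[k]})$. For $x$ in the domain, $\partial\mathcal L(x)=\nabla H(x)+\partial G(x)$.

Every $\xi\in\partial G(x)$ satisfies $G(y)\ge G(x)+\langle\xi,y-x\rangle$. So, for $x,y$ in the domain and $v\in\partial\mathcal L(x)$,

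$$
\mathcal L(x)-\mathcal L(y)\le\langle v,x-y\rangle-D(y,x). \tag{7}
$$

The first lemma takes the place of the level-set bound of Oh et al. (2014) used in the original proof. Inequality (9) is a local version of a familiar property of smooth convex functions (Nesterov, 2004, Theorem 2.1.5), with the block constants summed as in Nesterov (2012).

**Lemma A.1 (Curvature on the level set).** *The Hessian of $H$ is bounded on $\mathcal C$. There are $R,\mu>0$ such that for all $x,y\in\mathcal C$*

$$
\|Ax\|\le R,\qquad D(y,x)\ge\frac\mu2\|A(y-x)\|^2, \tag{8}
$$

$$
\|\nabla H(y)-\nabla H(x)\|^2\le4L\,D(y,x). \tag{9}
$$

*Proof.* Let $x\in\mathcal C$, $u=Ax$ and $b=Ax^{(0)}$. By (1) and convexity of $G$,

$$
N\sum_{j\le d}\log\frac{u_j+b_j}{2\sqrt{u_jb_j}}+\sum_{j>d}\frac{(u_j-b_j)^2}8
\le\frac{\mathcal L(x)+\mathcal L(x^{(0)})}2-\mathcal L\Big(\frac{x+x^{(0)}}2\Big)\le r_0.
$$

Each summand is nonnegative and tends to infinity as $u_j$ approaches either end of the domain of $\phi_j$. So each $u_j$ lies in a fixed compact subinterval of that domain, on which $\phi_j''$ is bounded and is at least some $\mu>0$. This bounds $Ax$ and $\nabla^2H(x)=A^T\operatorname{diag}(\phi_j''(u_j))A$. Since the Hessian is positive semidefinite, the triangle inequality for its seminorm gives

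$$
z^T\nabla^2H(x)z\le\Big(\sum_k\sqrt{L_k}\,\|z_{[k]}\|\Big)^2\le L\|z\|^2.
$$

Now put $e=A(y-x)$, and let $p_j\le q_j$ be the two numbers $\phi_j''((Ax)_j)$ and $\phi_j''((Ay)_j)$ in increasing order. Each $\phi_j''$ is monotone, so Taylor's theorem gives $D(y,x)\ge\frac12\sum_jp_je_j^2$. This proves (8).

For both kinds of $\phi_j$ we have $\phi_j'((Ay)_j)-\phi_j'((Ax)_j)=\sqrt{p_jq_j}\,e_j$. For a unit vector $z$, the Cauchy–Schwarz inequality therefore gives

$$
\langle\nabla H(y)-\nabla H(x),z\rangle^2\le\sum_jp_je_j^2\,\sum_jq_j(Az)_j^2
\le2D(y,x)\cdot z^T\big(\nabla^2H(x)+\nabla^2H(y)\big)z.
$$

The last factor is at most $2L$, which proves (9). ∎

**Lemma A.2 (KL inequality on the level set).** *There is $\gamma>0$ such that*

$$
\gamma^2\big(\mathcal L(x)-\mathcal L^*\big)\le\|v\|^2\qquad\text{for all }x\in\mathcal C,\ v\in\partial\mathcal L(x).
$$

*Proof.* There are finitely many sign patterns, so it suffices to find a constant for each pattern $s$ that occurs in $\mathcal C$. Let $\mathcal P$ be the set of pairs $(x,v)$ such that $x\in\mathcal C$ has pattern $s$ and $v\in\partial\mathcal L(x)$. Put $\varepsilon=\inf_{\mathcal P}\|v\|$. If $\varepsilon>0$, then $\mathcal L(x)-\mathcal L^*\le r_0\le r_0\|v\|^2/\varepsilon^2$ on $\mathcal P$, and we are done.

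Suppose that $\varepsilon=0$, and let $V=\{z:z_i=0\text{ whenever }s_i=0\}$. For $z\in V\cap\ker A$ and $(x,v)\in\mathcal P$, we have $\langle\nabla H(x),z\rangle=0$ by (1), and so

$$
\langle v,z\rangle=\sum_iw_is_iz_i.
$$

The right side is the same for all pairs, and $\|v\|$ can be arbitrarily small. Hence it is zero: every such $v$ is orthogonal to $V\cap\ker A$.

The map $A$ is injective on the orthogonal complement of $V\cap\ker A$ in $V$. So there is $\kappa>0$ with $\|z\|\le\kappa\|Az\|$ on that complement. Projecting onto the complement changes neither $\langle v,z\rangle$ nor $Az$, and therefore

$$
\langle v,z\rangle\le\kappa\|v\|\,\|Az\|\qquad\text{for all }(x,v)\in\mathcal P,\ z\in V. \tag{10}
$$

Take two pairs $(x,v),(y,v')\in\mathcal P$ and any point $\tilde x$ of the domain. Both $x-y$ and $y$ lie in $V$. By (7), (8) and (10),

$$
\begin{aligned}
\mathcal L(x)-\mathcal L(y)&\le\kappa\|v\|\,\|A(x-y)\|-\frac\mu2\|A(x-y)\|^2\le\frac{\kappa^2}{2\mu}\|v\|^2,\\
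\mathcal L(y)-\mathcal L(\tilde x)&\le\langle v',y\rangle-\langle v',\tilde x\rangle\le\big(\kappa R+\|\tilde x\|\big)\|v'\|.
\end{aligned}
$$

Add the two lines, let $\|v'\|\to0$, and take the infimum over $\tilde x$. The result is $\mathcal L(x)-\mathcal L^*\le\frac{\kappa^2}{2\mu}\|v\|^2$. ∎

The remaining three steps follow the usual scheme for PALM (Bolte et al., 2014; Zhang, 2020; Wang and Hero, 2021), with the backtracking argument of Beck and Teboulle (2009). We control the change of gradient by (9) instead of by the length of the update. This is why the step sizes need no upper bound.

**Step 1.** We show that all accepted points lie in $\mathcal C$, that all accepted step sizes are at least $c/L_{\max}$, and that every accepted update $x\to y$ satisfies

$$
\mathcal L(x)-\mathcal L(y)\ge\frac{\|y-x\|^2}{2\eta}\ge D(y,x). \tag{11}
$$

Let $y=x+\Delta$ be a trial update of block $k$ at $x\in\mathcal C$. The optimality condition for (2) is

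$$
-\nabla_kH(x)-\Delta_{[k]}/\eta\in\partial G_k(y_{[k]}). \tag{12}
$$

It implies $\langle\nabla H(x),\Delta\rangle+G(y)-G(x)\le-\|\Delta\|^2/\eta$. By convexity of $G$,

$$
\mathcal L(x+\tau\Delta)-\mathcal L(x)\le D(x+\tau\Delta,x)-\tau\|\Delta\|^2/\eta\qquad(0\le\tau\le1). \tag{13}
$$

If the trial passes, then (3) and (13) with $\tau=1$ give (11), and so $y\in\mathcal C$.

Every trial with $\eta\le1/L_k$ passes. To see this, assume $\Delta\ne0$, and let $\tau$ be the largest number in $[0,1]$ with $x+\tau\Delta\in\mathcal C$. It is positive, because the $D$ term in (13) is of second order near zero. The segment from $x$ to $x+\tau\Delta$ lies in $\mathcal C$, so

$$
D(x+\tau\Delta,x)\le\frac{L_k\tau^2}2\|\Delta\|^2\le\frac\tau{2\eta}\|\Delta\|^2.
$$

Then (13) gives $\mathcal L(x+\tau\Delta)<\mathcal L(x)$, and continuity forces $\tau=1$. The last display is now (3).

Thus a line search started in $\mathcal C$ terminates in $\mathcal C$, and by induction this applies to every search. Each quotient (4) involves two points of $\mathcal C$ that differ in one block, so it is at least $1/L_{\max}$. Hence $\bar\eta\ge1/L_{\max}$ always. An accepted step size is either $c\bar\eta$ or $c$ times a rejected one, so it is at least $c/L_{\max}$.

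**Step 2.** We bound a subgradient at $x^{(t+1)}$ in terms of $\delta=r_t-r_{t+1}$. Let $x^{(t)}=y^0,y^1,\dots,y^K=x^{(t+1)}$ be the successive points of iteration $t$, with accepted step sizes $\eta_1,\dots,\eta_K$. Put

$$
\Delta^k=y^k-y^{k-1},\qquad g^k=\nabla H(y^k)-\nabla H(y^{k-1}),\qquad \delta_k=\mathcal L(y^{k-1})-\mathcal L(y^k).
$$

Then $\sum_k\delta_k=\delta$. By (9) and Step 1,

$$
\|g^k\|^2\le4L\delta_k,\qquad\|\Delta^k/\eta_k\|^2\le2L_{\max}\delta_k/c.
$$

Block $k$ does not change after its update. So (12) shows that the vector $v$ with blocks

$$
v_{[k]}=\nabla_kH(y^K)-\nabla_kH(y^{k-1})-\Delta^k_{[k]}/\eta_k
$$

belongs to $\partial\mathcal L(x^{(t+1)})$. By telescoping, $v=\sum_kP_kg^k-\sum_k\Delta^k/\eta_k$, where $P_k$ is the orthogonal projection onto the first $k$ blocks. The $\Delta^k$ are mutually orthogonal. Applying Cauchy–Schwarz twice, we obtain

$$
\|v\|^2\le\Big(2\sqrt{KL\delta}+\sqrt{2L_{\max}\delta/c}\Big)^2\le\big(6KL+6L_{\max}/c\big)\,\delta. \tag{14}
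$$

**Step 3.** Lemma A.2 and (14) give

$$
\gamma^2r_{t+1}\le\big(6KL+6L_{\max}/c\big)(r_t-r_{t+1}),
$$

which rearranges to (5).

It remains to compare constants. For $K\ge2$ we have $L\ge2L_{\min}$ and $L^2\ge4L_{\min}L_{\max}$, so

$$
6KL+6L_{\max}\le\frac{3KL^2}{L_{\min}}+\frac{KL^2}{L_{\min}}=\frac{4KL^2}{L_{\min}}.
$$

For $K=1$ the left side is exactly three times the right side. In both cases the stated value of $\alpha$ satisfies

$$
\frac{\alpha^2L_{\min}}{4Kc^2L^2+4c^2L_{\max}}\le\frac{c^2\gamma^2}{6KL+6L_{\max}}\le\frac{\gamma^2}{6KL+6L_{\max}/c}.
$$

Hence (5) implies (6). ∎

## B. Boundedness of the Log-Pseudolikelihood

The hypothesis $\mathcal L^*>-\infty$ can fail, for example when $S=0$. It holds whenever all $\lambda_k>0$ and all $S_{jj}>0$. With positive penalties it therefore holds almost surely under the Gaussian model, even for $N=1$.

To see this, write $M=\bigoplus_k\Psi_k=\operatorname{diag}(W)+O$ and $q=\|S^{1/2}M\|_F$. The off-diagonal part $O$ has norm at most a constant times $G$. The $j$th column of $S^{1/2}(M-O)$ has norm $W_j\sqrt{S_{jj}}$. Hence $W_j\le C(q+G)$ for all $j$, with $C$ independent of $\Psi$. Since $Nq^2/2\ge q-\frac12$,

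$$
\mathcal L\ge(q+G)-Nd\log\big(C(q+G)\big)-\tfrac12,
$$

and the right side is bounded below for $q+G>0$.
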